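\documentclass[12pt]{article}

\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\begin{document}

\begin{center}
\textbf{\Large The Kagan theorem on Banach spaces:\\ a short proof of a corrected statement\\[3pt] and a counterexample}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Consider $m$ linear forms of independent or $Q$-independent random variables in a real separable Banach space. Suppose that the coefficients are injective bounded operators, that the closures of the ranges of the coefficient columns intersect pairwise in zero, and that the joint distribution of the forms lies in Kagan's class $\mathcal{D}_{m,m-1}$. M.~Myronyuk stated that the variables are then Gaussian if the space is reflexive. We show that this statement is false, already in a Hilbert space. We give a short proof that it is true, in every real separable Banach space, if the characteristic functionals of the variables have no zeros. Zeros may be allowed if the ranges of the columns are closed.
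\end{abstract}

\section{Introduction}

G.~Darmois (\cite{Dar}) and V.P.~Skitovich (\cite{Ski}) showed in 1953 that two linear forms of independent real random variables, with all coefficients nonzero, can be independent only when the variables are Gaussian. The same is true in $\mathbb{R}^n$ for invertible matrix coefficients (S.G.~Ghurye and I.~Olkin, \cite{GO}), and in a separable Banach space for invertible operator coefficients (W.~Krakowiak, \cite{Kra}, see also \cite{Myr2008}).

A.~Kagan replaced the independence of the forms by a weaker property. A distribution on $\mathbb{R}^m$ lies in his class $\mathcal{D}_{m,m-1}$ when its characteristic function is a product of continuous functions, each depending on only $m-1$ of the variables.

\bigskip

\noindent\textbf{The Kagan theorem} (\cite{Kag}). \textit{If $m$ linear forms of finitely many independent real random variables have nonzero coefficients and a joint distribution of class $\mathcal{D}_{m,m-1}$, then each of the variables is Gaussian.}

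\bigskip

Group analogues are due to S.V.~Lisyanoi (\cite{Lis}) and G.~Feldman (\cite{Fel}). Feldman allows injective coefficients subject to condition (ii) below, and he assumes that the characteristic functions have no zeros. M.~Myronyuk (\cite{Myr}) adapted his argument to separable Banach spaces. Her main result (\cite[Theorems 2.1, 2.2]{Myr}) concerns reflexive spaces and makes no assumption about zeros. Her second result (\cite[Theorems 2.3, 2.4]{Myr}) concerns quasireflexive spaces and characteristic functionals without zeros. She also asks how far the class of spaces can be enlarged.

The main result of \cite{Myr} cannot be proved as stated, because it is false. Theorem \ref{ThC} gives a counterexample in a Hilbert space. We prove two corrected forms, both in an arbitrary real separable Banach space. Theorem \ref{ThA} assumes that the characteristic functionals have no zeros, which is necessary for the conclusion. It contains the second result of \cite{Myr}. Theorem \ref{ThB} allows zeros and assumes instead that the columns of coefficients have closed ranges.

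The proof of Theorem \ref{ThA} starts with the classical elimination by finite differences (\cite[Ch.~3]{KLR}), with the increments chosen as in \cite{Fel} and \cite{Myr}. The simplification comes from not taking logarithms. The resulting identity is then an equality of two characteristic functionals, and the uniqueness theorem extends it to the whole dual space. This replaces the density arguments of \cite{Myr}, including its appendix on quasireflexive spaces. Symmetrization and the Cram\'er theorem are not needed either.

\section{Notation and definitions}

All Banach spaces in which random variables take values are real and separable, and all operators are linear and bounded. We write $\langle x,f\rangle$ for the pairing of $X$ with $X^*$, and $H^\perp\subset X^*$ for the annihilator of $H\subset X$. A subspace of $X^*$ is \emph{total} if it separates the points of $X$. A random variable $\xi$ with distribution $\mu$ has the characteristic functional $\hat\mu(f)=\mathbf{E}e^{\mathrm{i}\langle\xi,f\rangle}$. It is \emph{Gaussian} if every $\langle\xi,f\rangle$ is Gaussian, possibly degenerate.

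We use additive and multiplicative differences,
$$\Delta_h\psi(f)=\psi(f+h)-\psi(f),\qquad \nabla_h\chi(f)=\frac{\chi(f+h)}{\chi(f)}.$$
The operations $\nabla_h$ commute, preserve products, and satisfy $\nabla_he^\psi=e^{\Delta_h\psi}$.

Random variables $\xi_1,\dots,\xi_n$ with distributions $\mu_1,\dots,\mu_n$ are \emph{$Q$-independent} (\cite{KS}) if their joint characteristic functional equals $e^{q(f_1,\dots,f_n)}\prod_i\hat\mu_i(f_i)$, where $q$ is continuous, $q(0)=0$, and $\Delta_h^lq=0$ for some $l\ge1$ and all $h$. Independence is the case $q=0$.

A distribution on $X^m$, $m\ge 2$, is of class $\mathcal{D}_{m,m-1}$ if its characteristic functional is a product $R_1\cdots R_m$ of continuous functions on $(X^*)^m$, where $R_p(0)=1$ and $R_p$ does not depend on the $p$-th coordinate.

We rely on two classical facts.

\begin{proposition}[{uniqueness theorem, \cite[Ch.~I and Ch.~IV, \S2]{VTC}}]\label{Un}
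Let $Z$ be a separable Banach space and $F$ a total subspace of $Z^*$. Then $F$ generates the Borel $\sigma$-algebra of $Z$. Hence two distributions on $Z$ are equal if their characteristic functionals agree on $F$.
\end{proposition}

\begin{proposition}[{Marcinkiewicz, see \cite[Lemma 1.4.2]{KLR}}]\label{Mar}
A distribution on $\mathbb{R}$ is Gaussian if its characteristic function is the exponential of a polynomial near zero.
\end{proposition}

The second fact is used in the following standard form.

\begin{lemma}\label{Fr}
Let $\mu$ be a distribution on $X$ and $d\ge1$. If $\nabla_h^d\hat\mu(f)=1$ for all $f,h$ of sufficiently small norm, then $\mu$ is Gaussian.
\end{lemma}

\textbf{Proof.} Fix $g\in X^*$ and let $\psi(s)$ be a continuous logarithm of $\hat\mu(sg)$ near $s=0$. For small $s,t$ the function $\Delta_t^d\psi(s)$ is continuous, takes values in $2\pi\mathrm{i}\mathbb{Z}$ and vanishes at $t=0$, so it is zero. Dividing by $t^d$ and letting $t\to0$ gives $\psi^{(d)}=0$ near zero in the sense of generalized functions. Thus $\psi$ is a polynomial there, and Proposition \ref{Mar} applies. $\square$

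\subsection{The main results}

Let $\xi_1,\dots,\xi_n$ be random variables in $X$ with distributions $\mu_1,\dots,\mu_n$, and let $A_{pi}$, $1\le p\le m$, $1\le i\le n$, be operators in $X$. Put
$$T_ix=(A_{1i}x,\dots,A_{mi}x),\qquad G_i=T_i(X)\subset X^m,$$
$$\mathbf{L}=(L_1,\dots,L_m)=T_1\xi_1+\dots+T_n\xi_n.$$
Apart from reflexivity, the hypotheses of \cite[Theorem 2.2]{Myr} are the following:
\begin{itemize}
\item[(i)] every $A_{pi}$ is injective;
\item[(ii)] $\overline{G_i}\cap\overline{G_j}=\{0\}$ for $i\ne j$;
\item[(iii)] $\xi_1,\dots,\xi_n$ are $Q$-independent;
\item[(iv)] the distribution $\mu_{\mathbf L}$ of $\mathbf{L}$ is of class $\mathcal{D}_{m,m-1}$.
\end{itemize}

\begin{theorem}\label{ThA}
Let $X$ be any real separable Banach space and let {\rm(i)--(iv)} hold. If the functionals $\hat\mu_1,\dots,\hat\mu_n$ have no zeros, then all $\xi_i$ are Gaussian.
\end{theorem}

\textbf{Proof.} It suffices to treat $\xi_1$. By (iii) and (iv),
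\begin{equation}\label{main}
\hat\mu_{\mathbf L}(y)=e^{Q(y)}\prod_{i=1}^n\hat\mu_i(T_i^*y)=\prod_{p=1}^mR_p(y),\qquad y\in(X^*)^m,
\end{equation}
where $Q(y)=q(T_1^*y,\dots,T_n^*y)$ satisfies $\Delta_y^lQ=0$ for all $y$. No factor in (\ref{main}) has zeros.

Put $H_0=\{0\}\subset X^m$. Let $H_1,\dots,H_N$ be the subspaces $\overline{G_2},\dots,\overline{G_n}$ together with the $m$ subspaces $\{x\in X^m:x_p=0\}$. Each of the $N$ factors $\hat\mu_i\circ T_i^*$ ($i\ge2$) and $R_p$ is invariant under shifts by the corresponding $H_k^\perp$. The subspaces
$$F_k=T_1^*(H_k^\perp)\subset X^*,\qquad 0\le k\le N,$$
are total. Indeed, if $F_k$ annihilates $x$, then $T_1x\in H_k$ by the Hahn--Banach theorem, and so $x=0$ by (i) and (ii).

Take $y_k\in H_k^\perp$ and apply $\nabla_{y_0}^l\nabla_{y_1}\cdots\nabla_{y_N}$ to (\ref{main}). Every factor other than $\hat\mu_1\circ T_1^*$ becomes $1$. With $f=T_1^*y$ and $h_k=T_1^*y_k$ we get
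\begin{equation}\label{key}
\nabla_{h_0}^l\nabla_{h_1}\cdots\nabla_{h_N}\hat\mu_1(f)=1.
\end{equation}
Thus (\ref{key}) holds for all $(f,h_0,\dots,h_N)$ in $F_0\times F_0\times F_1\times\dots\times F_N$, which is a total subspace of $(X^{N+2})^*$.

The left side of (\ref{key}) is a quotient of two products of terms $\hat\mu_1(f+j_0h_0+\dots+j_Nh_N)$ with integers $j_k$. As a function of $(f,h_0,\dots,h_N)$, such a term is the characteristic functional of $(\xi_1,j_0\xi_1,\dots,j_N\xi_1)$. So the numerator and the denominator are characteristic functionals of distributions on $X^{N+2}$. They agree on a total subspace, hence everywhere by Proposition \ref{Un}. We may therefore put $h_0=\dots=h_N$ in (\ref{key}), and Lemma \ref{Fr} shows that $\xi_1$ is Gaussian. $\square$

\medskip

A Gaussian characteristic functional has no zeros. So under (i)--(iv) the extra assumption of Theorem \ref{ThA} is necessary as well as sufficient.

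If there are zeros, the elimination gives (\ref{key}) only for small $y$ and $y_k$. An operator with dense range can map a ball onto a nowhere dense set, so the corresponding $f$ and $h_k$ need not be dense in any ball. This is the gap between formulas (19) and (20) of \cite{Myr}. It can be filled when $G_1$ is closed.

\begin{theorem}\label{ThB}
Let $X$ be any real separable Banach space and let {\rm(i)--(iv)} hold. Then $\xi_i$ is Gaussian for every $i$ such that $G_i$ is closed. In particular, this applies if $\dim X<\infty$, or if one of $A_{1i},\dots,A_{mi}$ is invertible.
\end{theorem}

\textbf{Proof.} Let $i=1$. We keep the notation above, put $d=l+N$ and $\mathbf h=(h_0,\dots,h_N)$, and denote the left side of (\ref{key}) by $D_{\mathbf h}(f)$.

As with character groups in \cite{Fel}, we give the dual spaces the topology of uniform convergence on compact sets. The polars $K^\circ$ of absolutely convex compact sets $K$ form a base at zero. Characteristic functionals are continuous, since distributions are tight and
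$$|\hat\mu(f)-\hat\mu(g)|\le\sup_{x\in K}|\langle x,f-g\rangle|+2(1-\mu(K)).$$
By the Mackey--Arens and bipolar theorems (\cite[IV.3.2, IV.1.5]{Sch}), the closure of an absolutely convex subset of $X^*$ is its bipolar with respect to $X$. In particular, every $F_k$ is dense.

Choose an absolutely convex compact $K\subset X^m$ such that $\hat\mu_{\mathbf L}$ has no zeros in $(d+1)K^\circ$. The derivation of (\ref{key}) is then valid for $y\in K^\circ$ and $y_k\in K^\circ\cap H_k^\perp$. The polar of $T_1^*(K^\circ)$ is $T_1^{-1}(K)$. This set is compact, because $T_1$ is an isomorphism onto the closed subspace $G_1$. Hence the closure of $T_1^*(K^\circ)$ is a neighborhood of zero. Choose an open absolutely convex neighborhood $O$ of zero such that $(2d+1)O$ lies in this closure and contains no zeros of $\hat\mu_1$.

Let $h_k=T_1^*y_k\in O$ with $y_k\in H_k^\perp$. Take a positive integer $M$ such that all $y_k/M$ lie in $K^\circ$. Then $D_{\mathbf h/M}=1$ on $T_1^*(K^\circ)$, and by continuity on $(d+1)O$. Apply the identity
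$$\nabla_h\chi(f)=\prod_{j=0}^{M-1}\nabla_{h/M}\chi(f+jh/M)$$
to each of the $d$ differences in (\ref{key}). For $f\in O$ it expresses $D_{\mathbf h}(f)$ as a product of values of $D_{\mathbf h/M}$ at points of $(d+1)O$. So (\ref{key}) holds for $f\in O$ and $h_k\in O\cap F_k$, and by density for all $f,h_k\in O$. Since $O$ contains a ball around zero, Lemma \ref{Fr} applies. $\square$

\medskip

Conditions (i)--(iv) alone are not sufficient.

\begin{theorem}\label{ThC}
In an infinite-dimensional real separable Hilbert space there exist independent identically distributed non-Gaussian random variables $\xi_1,\dots,\xi_8$ and operators $A_{1j},A_{2j}$ satisfying {\rm(i)} and {\rm(ii)} such that the forms $L_1=\sum_{j=1}^8A_{1j}\xi_j$ and $L_2=\sum_{j=1}^8A_{2j}\xi_j$ are independent.
\end{theorem}

Independence of $L_1$ and $L_2$ is condition (iv) for $m=2$. So Theorem \ref{ThC} disproves Theorems 2.1 and 2.2 of \cite{Myr}. The forms $L_1,L_2,\dots,L_2$ give a counterexample for any $m>2$. The construction is in the Appendix.

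\section{Appendix}

We use the idea of Khinchin's classical example (see \cite[Ch.~XV, \S2a]{Feller}): characteristic functions that agree on an interval become equal after multiplication by one that vanishes outside it. We first construct two random sequences which determine each other linearly, although their joint characteristic function factorizes on a large cube. We then combine eight copies of this pair so that everything outside the cube is multiplied by zero.

\subsection{Two random sequences}

\begin{lemma}\label{L1}
Let $\Lambda>0$ and $0<\varepsilon<1$. There exist $\eta>0$ and distributions $\lambda_\theta$ on $\mathbb{R}$, depending measurably on $\theta\in\mathbb{R}$, such that $\hat\lambda_\theta=\hat\lambda_0$ on $[-\Lambda,\Lambda]$ for all $\theta$, and $\lambda_\theta(\{\theta\})=1-\varepsilon$ for $|\theta|\le\eta$.
\end{lemma}

\textbf{Proof.} Let $p$ be the standard Cauchy density, and let $g$ be a real Schwartz function whose Fourier transform $\hat g$ equals $1$ on $[-\Lambda,\Lambda]$. By the mean value theorem there is $C\ge1$ such that $|g(x)-g(x-\theta)|\le C|\theta|p(x)$ for all $x$ and all $|\theta|\le1$. Put $\eta=\varepsilon/C$. For $|\theta|\le\eta$ the measure
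$$\lambda_\theta=(1-\varepsilon)\delta_\theta+\bigl[\varepsilon p(x)+(1-\varepsilon)\bigl(g(x)-g(x-\theta)\bigr)\bigr]\,dx$$
is nonnegative and has mass $1$. For $|t|\le\Lambda$,
$$\hat\lambda_\theta(t)=(1-\varepsilon)e^{\mathrm{i}t\theta}+\varepsilon e^{-|t|}+(1-\varepsilon)(1-e^{\mathrm{i}t\theta})=1-\varepsilon+\varepsilon e^{-|t|}.$$
For $|\theta|>\eta$ put $\lambda_\theta=\lambda_0$. $\square$

\medskip

For even $k\ge2$ let $r(k)$ be the exponent of the largest power of $2$ dividing $k$. Then $1\le r(k)<k$, and $r$ takes each positive integer value infinitely often. Let $\rho$ be the characteristic function $\rho(t)=\max(1-|t|,0)$. Note that
\begin{equation}\label{rho}
\rho(s)\rho(t)=0\quad\text{if }|s+t|\ge2.
\end{equation}

\begin{lemma}\label{L2}
Let $\Lambda>0$. There exist real random sequences $U=(U_k)_{k\ge1}$ and $V=(V_k)_{k\ge1}$, positive numbers $c_2,c_4,\dots$, and characteristic functions $\rho_k$, equal to $\rho$ for odd $k$, with the following properties. For finitely supported real sequences $s,t$ put
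$$\Phi(s,t)=\mathbf{E}\exp\Bigl\{\mathrm{i}\sum_k(s_kU_k+t_kV_k)\Bigr\},\qquad \Pi(s)=\prod_k\rho_k(s_k),$$
and let $W=U-V$. Then
\begin{itemize}
\item[\rm(a)] almost surely $U_k=V_k=c_kW_{r(k)}$ for all sufficiently large even $k$;
\item[\rm(b)] $\Phi(s,t)=\Pi(s)\Pi(t)$ if $|s_k|,|t_k|\le\Lambda$ for all even $k$;
\item[\rm(c)] $\Phi(s,t)=0=\Pi(s)\Pi(t)$ if $|s_k+t_k|\ge2$ for some odd $k$.
\end{itemize}
\end{lemma}

\textbf{Proof.} Let $\omega_k,\omega_k'$, $k\ge1$, be independent and uniform on $(0,1)$. We define the pairs $(U_k,V_k)$ recursively, by applying to $\omega_k$ and $\omega'_k$ the quantile function of a distribution $\nu_k$.

For odd $k$, let $\nu_k$ have the characteristic function $\rho$. For even $k$, take $\eta$ and $\lambda_\theta$ from Lemma \ref{L1} with $\varepsilon=2^{-k}$. Choose $c_k>0$ so that $\mathbf{P}(|c_kW_{r(k)}|>\eta)\le2^{-k}$. Put $\rho_k=\hat\lambda_0$, and let $\nu_k=\lambda_\theta$ with the random parameter $\theta=c_kW_{r(k)}$.

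(a) For even $k$ the equalities fail with probability at most $3\cdot2^{-k}$. Apply the Borel--Cantelli lemma.

(b) Under the stated bounds, the conditional expectation of $e^{\mathrm{i}(s_kU_k+t_kV_k)}$ given the preceding pairs is the constant $\rho_k(s_k)\rho_k(t_k)$, for every $k$. Integrate out the pairs one at a time, starting from the last one that occurs.

(c) The second equality follows from (\ref{rho}). By construction, every pair other than $(U_k,V_k)$ is a Borel function of $W_k$ and of the variables $\omega_j,\omega_j'$ with $j\ne k$. Since $k$ is odd, these variables are independent of $(U_k,V_k)$. Integrating them out gives
$$\Phi(s,t)=\mathbf{E}\bigl[e^{\mathrm{i}(s_kU_k+t_kV_k)}b(W_k)\bigr]=\int b\,d\sigma,$$
where $b$ is a bounded Borel function and $\sigma(B)=\mathbf{E}[e^{\mathrm{i}(s_kU_k+t_kV_k)}\mathbf{1}_B(W_k)]$. The complex measure $\sigma$ has the Fourier transform $\hat\sigma(\tau)=\rho(s_k+\tau)\rho(t_k-\tau)$, which is identically zero by (\ref{rho}). Hence $\sigma=0$. $\square$

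\subsection{Proof of Theorem \ref{ThC}}

By Lagrange interpolation there is a constant $\Lambda$ with the following property: if a real polynomial $\sum_{\nu=0}^3b_\nu z^\nu$ has modulus at most $2$ at four of the points $1,\dots,8$, then $\sum_\nu8^\nu|b_\nu|\le\Lambda$. We apply Lemma \ref{L2} with this $\Lambda$.

\medskip

\textit{The space.} Using the Borel--Cantelli lemma, choose weights $a_k>0$ with $a_{2k-1}=a_{2k}$ and $\sum a_k(U_k^2+V_k^2)<\infty$ almost surely. Let $Y$ be the Hilbert space of real sequences with $\|u\|_Y^2=\sum a_ku_k^2<\infty$. Let $X$ consist of the pairs $(u,v)\in Y^2$ for which
$$\|(u,v)\|^2=\|u\|_Y^2+\|v\|_Y^2+\sum_{k\text{ even}}\Bigl[\Bigl(\frac{u_k}{c_k}-w_{r(k)}\Bigr)^2+\Bigl(\frac{v_k}{c_k}-w_{r(k)}\Bigr)^2\Bigr]$$
is finite, where $w=u-v$. This norm identifies $X$ with a closed subspace of $Y\oplus Y\oplus\ell^2\oplus\ell^2$, so $X$ is a separable Hilbert space. It is infinite-dimensional, since it contains $(u,u)$ for every $u\in Y$ supported on the odd indices.

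By (a), $(U,V)\in X$ almost surely. The coordinate functionals span a total subspace, so $(U,V)$ is a Borel random variable in $X$ by Proposition \ref{Un}. It is not Gaussian, because $U_1$ has the characteristic function $\rho$. Let $\xi_1,\dots,\xi_8$ be independent copies of it.

\medskip

\textit{The operators.} The bounded maps $(u,v)\mapsto u$ and $(u,v)\mapsto v$ from $X$ to $Y$ are injective. Indeed, if $u=0$ or $v=0$, then $\sum_{k\text{ even}}w_{r(k)}^2<\infty$. Each coordinate of $w$ occurs infinitely often in this sum, so $w=0$ and $u=v=0$.

Let $S$ be the isometry of $Y$ that interchanges the coordinates $2k-1$ and $2k$ for every $k$. Fix an isomorphism $J\colon Y^2\to X$. For $j=1,\dots,8$ put
$$A_{1j}(u,v)=J(S^ju,\,jS^ju),\qquad A_{2j}(u,v)=J(j^2S^jv,\,j^3S^jv).$$
These operators are injective, so (i) holds. Both take values in the closed subspace $Z_j=J\{(z,jz):z\in Y\}$, whence $\overline{G_j}\subset Z_j\times Z_j$. Since $Z_i\cap Z_j=\{0\}$ for $i\ne j$, condition (ii) holds.

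\medskip

\textit{Independence of the forms.} The vector $(J^{-1}L_1,J^{-1}L_2)$ consists of four random sequences. The joint characteristic function of their coordinates, at finitely supported sequences $\alpha,\beta,\gamma,\delta$, is the left side of
\begin{equation}\label{fact}
\prod_{j=1}^8\Phi(s^{(j)},t^{(j)})=\prod_{j=1}^8\Pi(s^{(j)})\cdot\prod_{j=1}^8\Pi(t^{(j)}),
\end{equation}
where $s^{(j)}=S^j(\alpha+j\beta)$ and $t^{(j)}=S^j(j^2\gamma+j^3\delta)$. To prove (\ref{fact}), put
$$P_k(z)=\alpha_k+\beta_kz+\gamma_kz^2+\delta_kz^3.$$
The coordinates of $s^{(j)}+t^{(j)}$ with odd indices are exactly the numbers $P_k(j)$ with $j+k$ odd.

If $|P_k(j)|\ge2$ for some $j,k$ with $j+k$ odd, then both sides of (\ref{fact}) vanish by (c). Otherwise each $P_k$ has modulus less than $2$ at the points $1,3,5,7$ or at the points $2,4,6,8$. By the choice of $\Lambda$, all coordinates of all $s^{(j)}$ and $t^{(j)}$ then have modulus at most $\Lambda$, and (\ref{fact}) follows from (b).

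The right side of (\ref{fact}) is a function of $(\alpha,\beta)$ times a function of $(\gamma,\delta)$, each equal to $1$ at zero. So the family of coordinates of $J^{-1}L_1$ is independent of that of $J^{-1}L_2$. The coordinates generate the Borel $\sigma$-algebra of $Y^2$, and therefore $L_1$ and $L_2$ are independent. $\square$

\end{document}
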